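# The exact minimax risk in a mixed-effect Ornstein–Uhlenbeck model observed up to a firing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $N$ independent Ornstein–Uhlenbeck paths with an additive random effect, each in continuous time until it first reaches a threshold. Only the density of the random effect is unknown. For the squared $\mathbb L^2$-loss on a compact interval, the minimax risk over a Sobolev ball of order $b>0$ and squared radius $L$ is shown to be equivalent to
$$\frac{L}{2\pi}\Big(\frac{\pi R}{2\log N}\Big)^{2b}.$$
Here $R$ is the conformal radius, at the right end of the interval, of a union of discs whose radii are given by the tail exponents of the firing time. Explicit bounds determine $R$ within a factor $1.12$. If the paths are also cut at a common horizon, the rate $(\log N)^{-2b}$ remains attainable if and only if this horizon is at least of order $\log N$.

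**Keywords** Ornstein–Uhlenbeck process · Mixed-effect model · First passage time · Minimax lower bound · Exact constant · Conformal radius

**Mathematics Subject Classification** 62G07 · 62M05 · 62C20

## 1 Introduction

Diffusions with random effects describe repeated experiments that share their dynamics but not their parameters. A standard example is the membrane potential of a neuron between two spikes, whose mean input changes from one interval to the next (Picchini et al. 2008). Comte et al. (2013) and Dion (2016) estimate the density of the random effect nonparametrically, from paths observed on a common deterministic interval $[0,T]$.

The recordings analysed in Dion (2016, Sect. 6) are not of this form, because each one ends with a spike. Of the 312 paths, the 240 that last at least $0.3$ s are kept and cut at that time. The treatment of unequal observation times is left open in Sect. 7 of that paper. We determine how much can be gained by using the complete paths.

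For $j=1,\dots,N$, let
$$dX_j(t)=\Big(\phi_j-\frac{X_j(t)}{\alpha}\Big)dt+\sigma\,dW_j(t),\qquad X_j(0)=x_0,\qquad \tau_j=\inf\{t: X_j(t)=S\}.\tag{1}$$
The $W_j$ are independent Wiener processes. The $\phi_j$ are i.i.d. with density $f$ and independent of the $W_j$. The constants $\alpha,\sigma>0$ and $x_0<S$ are known, and $X_j$ is observed on $[0,\tau_j]$.

Let $\lambda(\theta)$ be the exponential decay rate of $\mathbb P(\tau_j>t\mid\phi_j=\theta)$. Around each real $\theta$, draw in the complex plane the open disc of radius $\sigma\sqrt{\lambda(\theta)}$. Let $R(x)$ be the conformal radius at $x$ of the union of these discs. We prove that, for Sobolev balls and the loss on a compact interval with right end $x$, the minimax risk is asymptotically the worst-case squared bias of a Fourier cut-off at
$$m_N(x)=\frac{2\log N}{\pi R(x)}.\tag{2}$$
No condition is imposed on the support or the tails of $f$.

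With a fixed horizon and no threshold, the problem is a Gaussian deconvolution, for which the classical rate is $(\log N)^{-b}$ (Carroll and Hall 1988; Fan 1991). The complete paths give the square of this rate, and nothing better. In particular, the polynomial rate in Corollary 4.1 of Dion (2016), which needs $T$ of order at least $N^{2/(2b+1)}$, is out of reach for paths that end at a spike.

Exact constants for severely ill-posed deconvolution were obtained by Efromovich (1997) and Butucea and Tsybakov (2007). Roueff and Rydén (2005) obtained one for Poisson mixtures, over classes defined by polynomial approximation. Delaigle and Meister (2008) treat errors with unequal variances, fixed in advance. Here the duration $\tau_j$ depends on both the random effect and the noise, so the model is not a convolution. For threshold-stopped diffusions, Bibbona and Ditlevsen (2013) study parametric estimation. Adusumilli et al. (2026) prove empirical Bayes regret bounds for adaptively stopped experiments, with bounded stopping times and a compactly supported prior. We know of no earlier exact constant for model (1).

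Three of our tools have well-known antecedents.

- Unbiased estimation after stopping, through weights that do not depend on the parameter, goes back to Girshick et al. (1946). See Ferebee (1983) for the Wiener process.
- Placing the poles of rational approximants according to a Green potential is a method of Walsh (1935). Fisher and Micchelli (1980) use Blaschke products in a related way.
- Complex-analytic two-point bounds for mixtures appear in Polyanskiy and Wu (2019).

Section 2 gives the notation and the main theorem. Section 3 contains the lower bound and Sect. 4 the matching estimator. Section 5 evaluates the constant, and Sect. 6 is a discussion. The proofs are in Sect. 7, and the classical results that they use are stated in Sect. 8.

## 2 Presentation of the problem

### 2.1 Notation and assumptions

We write $g^*(u)=\int e^{iux}g(x)dx$, and $g_m$ for the function with $g_m^*=g^*\mathbf 1_{[-m,m]}$. The norm of $\mathbb L^2(\mathbb R)$ is $\|\cdot\|$. Throughout, $A=[x_-,x_+]$ with $x_-<x_+$, and $\|\cdot\|_A$ is the norm of $\mathbb L^2(A)$. For $b,L>0$, let $\mathcal A_b(L)$ be the set of probability densities such that
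$$\|f\|_b^2:=\int|f^*(u)|^2(1+u^2)^b\,du\le L .$$
For a horizon $T\in(0,\infty]$, put
$$\mathcal R_N(T)=\inf_{\widehat f}\ \sup_{f\in\mathcal A_b(L)}\mathbb E_f\|\widehat f-f\|_A^2,$$
where $\widehat f$ ranges over all estimators based on $(X_j(t),\,t\le\tau_j\wedge T)_{j\le N}$.

Let $\mathbb P_\theta$ be the law of one path given $\phi=\theta$, and let
$$\lambda(\theta)=-\lim_{t\to\infty}t^{-1}\log\mathbb P_\theta(\tau>t).$$
With $D_\nu$ the parabolic cylinder function, $\alpha\lambda(\theta)$ is the first positive zero of $\nu\mapsto D_\nu\big(\sqrt2(\alpha\theta-S)/(\sigma\sqrt\alpha)\big)$ (see Sect. 8). Define
$$\Omega=\bigcup_{\theta\in\mathbb R}\{\zeta\in\mathbb C:\ |\zeta-\theta|^2<\sigma^2\lambda(\theta)\}.$$
By Lemma 2.1 below, $\Omega$ is simply connected and differs from $\mathbb C$. For real $x$, let $F_x$ be the conformal map of the unit disc onto $\Omega$ with $F_x(0)=x$ and $F_x'(0)>0$. The conformal radius is $R(x)=F_x'(0)$.

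### 2.2 Main result

**Theorem 2.1** *Consider model (1), with $b,L>0$ and $A=[x_-,x_+]$ fixed, and horizons $T_N\in(0,\infty]$.*

*(i) If $T_N/\log N\to\infty$, in particular if $T_N=\infty$, then*
$$\lim_{N\to\infty}(\log N)^{2b}\,\mathcal R_N(T_N)=\frac{L}{2\pi}\Big(\frac{\pi R(x_+)}{2}\Big)^{2b}.$$

*(ii) The sequence $(\log N)^{2b}\mathcal R_N(T_N)$ is bounded if and only if $\liminf T_N/\log N>0$.*

### 2.3 Initial idea

Replace $X(t)$ by $(X(\alpha t)-x_0)/(\sigma\sqrt\alpha)$ and $\phi$ by $(\phi-x_0/\alpha)\sqrt\alpha/\sigma$. This gives model (1) with $\alpha=\sigma=1$, $x_0=0$ and $S>0$. The statements of Theorem 2.1 are invariant under this change, except that the weight $(1+u^2)^b$ becomes $(c_0+u^2)^b$ for some $c_0>0$. The value of $c_0$ plays no role below. *We use these reduced units from now on, except in Sect. 5.*

Under $\mathbb P_\theta$,
$$Y(t):=X(t)+\int_0^tX(s)ds=\theta t+W(t),\qquad X(t)=Y(t)-\int_0^te^{s-t}Y(s)ds.\tag{3}$$
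Put $\bar\tau=\tau\wedge T$. Since $\tau$ is finite under every $\mathbb P_\theta$, the likelihood of the observed path with respect to $\mathbb P_0$ is
$$\ell_\theta=\exp\big(\theta Y(\bar\tau)-\theta^2\bar\tau/2\big).$$
The same formula defines $\ell_\zeta$ for complex $\zeta=x+iy$. Comparing exponents gives, for real $\theta$,
$$\frac{|\ell_\zeta|^2}{\ell_{2x-\theta}}=\ell_\theta\,e^{|\zeta-\theta|^2\bar\tau}.\tag{4}$$
The right-hand side is integrable when $|\zeta-\theta|^2<\lambda(\theta)$. So the likelihood extends analytically to $\Omega$ as a square-integrable function, and this yields the lower bound. Outside $\overline\Omega$, a weighted Cauchy transform of $f$ can be estimated at the parametric rate, and this yields the upper bound.

The two arguments meet on the same boundary because of a convex duality. Put
$$\Lambda(\theta)=\frac{\theta^2}2-\lambda(\theta),\qquad I(z)=\sup_\theta\Big\{\lambda(\theta)-\frac{(\theta-z)^2}2\Big\},\qquad w(x)=\sup_\theta\{\lambda(\theta)-(x-\theta)^2\}_+^{1/2}.$$

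**Lemma 2.1**

*(a) The function $\lambda$ is positive, nondecreasing, convex and $C^1$. The function $\Lambda$ is strictly convex, and $\Lambda'<S$.*

*(b) If $z=\Lambda'(\theta)$, then $I(z)=\lambda(\theta)-(\theta-z)^2/2>0$.*

*(c) The function $w$ is finite, positive and continuous, and $\Omega=\{x+iy:|y|<w(x)\}$. For each $x$ there is $z\in\Lambda'(\mathbb R)$ with $w(x)^2=I(z)+(x-z)^2$.*

*(d) The function $R$ is continuous and nondecreasing.*

## 3 Study of the lower bound

Fix a positive continuous density $f_0$. Write $\ell(g)=\int\ell_\theta\, g(\theta)d\theta$ and $\|G\|_*^2=\mathbb E_0[|G|^2/\ell(f_0)]$.

**Lemma 3.1** *On each compact subset of $\Omega$, $\|\ell_\zeta\|_*$ is bounded uniformly in $\zeta$ and $T$. On each compact subset of $\mathbb C$, $\|\ell_\zeta\|_*\le Ce^{CT}$ for some constant $C$.*

A perturbation of $f_0$ that oscillates at constant speed in a conformal coordinate of $\Omega$ is therefore exponentially hard to detect. This leads to the following bound.

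**Theorem 3.1** *For all horizons $T_N\in(0,\infty]$,*
$$\liminf_{N\to\infty}(\log N)^{2b}\mathcal R_N(T_N)\ge\frac L{2\pi}\Big(\frac{\pi R(x_+)}2\Big)^{2b}.$$
*Along any sequence of sample sizes for which $T_N/\log N\to0$, we have $(\log N)^{2b}\mathcal R_N(T_N)\to\infty$.*

## 4 Study of the estimator

### 4.1 Estimation of a Cauchy transform

Let $p_t(y)=\mathbb P_\theta(\tau>t\mid Y(t)=y)$. This is a Brownian bridge probability, so it does not depend on $\theta$. Put
$$q_t(y)=p_t(y)(2\pi t)^{-1/2}e^{-y^2/(2t)}.$$
Under $\mathbb P_\theta$, the sub-density of $Y(t)$ on $\{\tau>t\}$ is $q_t(y)e^{\theta y-t\theta^2/2}$.

**Lemma 4.1** *For $z\in\Lambda'(\mathbb R)$ and $\eta>0$, there is $c>0$ such that*
$$q_{1+t}(tz+y)\ge c\,e^{-t(I(z)+z^2/2+\eta)}\qquad\text{for all }t\ge0,\ y\in[-1,0].$$

Fix a nonzero smooth function $\chi\ge0$ supported in $[-1,0]$, and let
$$\omega(\theta)=\int\chi(y)e^{\theta y-\theta^2/2}dy .$$
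This is a positive Schwartz function.

Let $\Gamma$ be a compact subset of $U=\{x+iy:y>w(x)\}$. By Lemma 2.1(c) and compactness, there are $\gamma>0$ and a Borel map $\zeta\mapsto z=z(\zeta)\in\Lambda'(\mathbb R)$, taking finitely many values, such that
$$\operatorname{Re}(\zeta-z)^2+I(z)\le-2\gamma,\qquad\zeta\in\Gamma.\tag{5}$$
With $\chi_\zeta=(\zeta-2z)\chi-\chi'$ and $T\in[1,\infty]$, define
$$H_\zeta^T=\frac12\int_0^{T-1}e^{t(\zeta^2/2-\zeta z)}\,\mathbf 1_{\{\tau>1+t\}}\,\frac{\chi_\zeta(Y(1+t)-tz)}{q_{1+t}(Y(1+t))}\,dt.\tag{6}$$
This statistic uses only the path on $[0,\tau\wedge T]$.

**Proposition 4.1** *There is a constant $C$ such that, for all $\theta\in\mathbb R$, $\zeta\in\Gamma$ and $T\in[1,\infty]$,*
$$\mathbb E_\theta H^\infty_\zeta=\frac{\omega(\theta)}{\theta-\zeta},\qquad\mathbb E_\theta|H_\zeta^T|^2\le C,\qquad\mathbb E_\theta|H_\zeta^T-H^\infty_\zeta|^2\le Ce^{-\gamma T}.$$

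### 4.2 A kernel with a variable cut-off

For $\zeta_1,\dots,\zeta_d\in U$, consider the Blaschke product
$$B(\zeta)=\prod_{l=1}^d\frac{\zeta-\zeta_l}{\zeta-\bar\zeta_l}.$$
On the real line $B=e^{i\beta}$, with $\beta'(x)=\sum_l2\operatorname{Im}\zeta_l/|x-\zeta_l|^2>0$.

**Lemma 4.2** *For each $\varepsilon\in(0,1)$, there are such a product $B$, a number $\kappa>0$, and a cycle $\Gamma$ in $U$ with index $1$ about each $\zeta_l$ and index $0$ about each real point, such that*
$$|B|\ge e^{-\kappa}\ \text{ on }\Gamma,\qquad\beta'>(1-\varepsilon)\frac{4\kappa}{\pi R(x_+)}\ \text{ on }A.$$

In place of the sinc kernel we use
$$K_n(x,\theta)=\frac{\sin\big(n(\beta(x)-\beta(\theta))\big)}{\pi(x-\theta)},$$
whose local cut-off is $n\beta'(x)$. We also write $K_n$ for the associated integral operator.

For real $x$, the rational function $\zeta\mapsto(B(x)^nB(\zeta)^{-n}-1)/(x-\zeta)$ vanishes at infinity and has poles only at the $\zeta_l$. The residue theorem therefore gives
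$$K_n(x,\theta)=\frac1\pi\operatorname{Im}\Big[\frac{B(x)^n}{2\pi i}\oint_\Gamma\frac{d\zeta}{B(\zeta)^n(x-\zeta)(\theta-\zeta)}\Big].\tag{7}$$

Take $\gamma$ as in (5) for this $\Gamma$, and put
$$\nu_N=\min(\log N,\gamma T_N),\qquad n_2=\Big\lfloor\frac{(1-\varepsilon)\nu_N}{2\kappa}\Big\rfloor,\qquad n_1=\lceil(1-\varepsilon)n_2\rceil .$$
Let $\widehat H_\zeta$ be the average of $H_\zeta^{T_N}$ over the $N$ paths. The estimator is
$$\widehat f(x)=\frac1{\pi\omega(x)(n_2-n_1+1)}\sum_{n=n_1}^{n_2}\operatorname{Im}\Big[\frac{B(x)^n}{2\pi i}\oint_\Gamma\frac{\widehat H_\zeta\,d\zeta}{B(\zeta)^n(x-\zeta)}\Big].\tag{8}$$
The average over $n$ removes the influence on $A$ of distant oscillations of $f$. The estimator depends on $A$ and $\varepsilon$, but not on $b$ or $L$.

### 4.3 Risk bound

**Theorem 4.1** *If $T_N\to\infty$ (the value $\infty$ is allowed), then for all $b,L>0$,*
$$\limsup_{N\to\infty}\ \nu_N^{2b}\sup_{f\in\mathcal A_b(L)}\mathbb E_f\|\widehat f-f\|_A^2\le\frac L{2\pi}\Big(\frac{\pi R(x_+)}{2(1-\varepsilon)^4}\Big)^{2b}.$$

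Theorem 2.1 follows from Theorems 3.1 and 4.1. In case (i), $\nu_N=\log N$ for large $N$, and $\varepsilon$ is arbitrary. In case (ii), if $\liminf T_N/\log N>0$, then $\nu_N$ is of order $\log N$. Otherwise $T_N/\log N\to0$ along a subsequence, and the second part of Theorem 3.1 applies.

## 5 Application to the neuronal model

We return to the original units.

**Proposition 5.1** *For every real $x$,*
$$\frac4\pi\,\sigma\sqrt{\lambda(x)}\le R(x)\le\sqrt2\,\sigma\sqrt{\lambda(x)}.\tag{9}$$
*For $x\ge S/\alpha$,*
$$x-\frac S\alpha\le R(x)\le x-\frac S\alpha+\sigma\sqrt{2/\alpha}.\tag{10}$$

By (9), the cut-off (2) satisfies
$$0.45\,\frac{\log N}{\sigma\sqrt{\lambda(x)}}\le m_N(x)\le0.5\,\frac{\log N}{\sigma\sqrt{\lambda(x)}}.$$
The resolution at the input level $x$ is thus set by the tail of the inter-spike distribution at that level. The constant does not depend on the reset value $x_0$.

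Inputs larger than $S/\alpha$ make the neuron fire even without noise. By (10), if $x_+>S/\alpha$, the constant in Theorem 2.1 is at least
$$\frac L{2\pi}\Big(\frac\pi2\Big(x_+-\frac S\alpha\Big)\Big)^{2b}$$
for every $\sigma>0$, and it tends to this value as $\sigma\to0$. Lowering the noise therefore cannot make the asymptotic constant small in this regime.

Inequality (10) also shows that $R$ is unbounded. Hence the rate $(\log N)^{-2b}$ cannot hold uniformly over $\mathcal A_b(L)$ for the loss on the whole line. This is why the loss is taken on an interval.

## 6 Discussion

Theorem 2.1 gives the limit of what can be achieved with the recordings considered by Dion (2016), under model (1). Any procedure that cuts the paths at a fixed time loses in rate, whether or not it discards the short paths. With the complete paths, the estimator (8) comes arbitrarily close to the optimal constant without knowledge of the smoothness.

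The result is asymptotic, and we make no claim about the behaviour of (8) for a few hundred paths. We have assumed continuous observation and known $\alpha$, $\sigma$ and $S$. When $T_N/\log N$ has a finite positive limit, we obtain the rate but not the constant.

## 7 Appendix 1: Proofs

Constants $C,c>0$ may change from line to line. They never depend on $N$ or on $f\in\mathcal A_b(L)$.

### 7.1 Proof of Lemma 2.1

(a) Positivity is part of Theorem 8.1. For a given $W$, the path $X$ increases with $\theta$. So $\tau$ decreases with $\theta$, and $\lambda$ is nondecreasing. By (3), $X$ is linear in $(\theta,W)$, so $\{\tau>t\}=\{\max_{[0,t]}X<S\}$ is open and convex in $(\theta,W)$. By Theorem 8.2, $\theta\mapsto\mathbb P_\theta(\tau>t)$ is log-concave. Hence $\lambda$ is convex.

By (16), $\Lambda$ is a maximum of affine functions of $\theta$, with slopes $S-\int y\psi^2<S$. Thus $\Lambda$ is convex. The convex functions $\lambda$ and $\Lambda$ have a differentiable sum, so both are $C^1$, and $\Lambda'<S$.

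Suppose that $\Lambda$ were affine on an interval. A minimiser $\psi$ in (16) at an interior point would then be a minimiser throughout the interval. Subtracting its Euler equations at two values of $\theta$ would make $y\psi(y)$ a constant multiple of $\psi(y)$, which is impossible.

(b) The function $\theta'\mapsto\lambda(\theta')-(\theta'-z)^2/2=\theta'z-\Lambda(\theta')-z^2/2$ is concave and stationary at $\theta$. Moreover $I(z)\ge\lambda(z)>0$.

(c) The function $\lambda(\theta)-(x-\theta)^2$ is strongly concave in $\theta$. Its maximum $w(x)^2$ is therefore attained, and is at least $\lambda(x)>0$. The function $w(x)^2+x^2$ is finite and convex, hence continuous. The description of $\Omega$ is immediate.

At the maximiser, $\lambda'(\theta)=2(\theta-x)$, so $z:=\Lambda'(\theta)=2x-\theta$. By (b),
$$I(z)+(x-z)^2=\lambda(\theta)-2(\theta-x)^2+(\theta-x)^2=w(x)^2.$$

(d) By symmetry, $F=F_0$ maps $(-1,1)$ increasingly onto $\mathbb R$, and maps the upper half-disc onto $\Omega^+=\Omega\cap\{\operatorname{Im}\zeta>0\}$. Composing with an automorphism of the disc gives
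$$R(F(\xi))=(1-\xi^2)F'(\xi),\qquad-1<\xi<1.\tag{11}$$
So $R$ is continuous. Since $\lambda$ is nondecreasing, $\Omega+t\subset\Omega$ for $t>0$. Schwarz's lemma gives $R(x)\le R(x+t)$. □

### 7.2 Proof of Lemma 3.1

Fix $\theta_0\in\mathbb R$ and $\eta>0$, and let $\zeta=x+iy$ stay in a bounded set. Since $f_0$ is locally bounded below, $\ell(f_0)\ge c\int_{\theta_0}^{\theta_0+\eta}\ell_{2x-\theta}\,d\theta$. Jensen's inequality and (4) give
$$\|\ell_\zeta\|_*^2\le C\int_{\theta_0}^{\theta_0+\eta}\mathbb E_0\frac{|\ell_\zeta|^2}{\ell_{2x-\theta}}\,d\theta=C\int_{\theta_0}^{\theta_0+\eta}\mathbb E_\theta\, e^{|\zeta-\theta|^2\bar\tau}\,d\theta.$$
The second assertion follows from $\bar\tau\le T$.

For the first, let $\zeta_0\in\Omega$, and choose $\theta_0$ and $s$ with $|\zeta_0-\theta_0|^2<s<\lambda(\theta_0)$. For small $\eta$ and $\zeta$ near $\zeta_0$, the last integrand is at most $\mathbb E_\theta e^{s\tau}\le\mathbb E_{\theta_0}e^{s\tau}<\infty$. A finite covering concludes the proof. □

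### 7.3 Proof of Theorem 3.1

Fix an interior point $x$ of $A$, and $r,\varepsilon\in(0,1)$. Let $f_0$ be a Gaussian density whose variance is large enough that $\|f_0\|_b\le\varepsilon\sqrt L$.

*The perturbation.* On the strip $|\operatorname{Im}v|<1$, put
$$\Phi(v)=F_x\big(r\tanh(\pi v/4)\big).$$
This function is holomorphic and takes its values in a compact subset of $\Omega$. It maps $\mathbb R$ increasingly onto a bounded interval $J$. Let $V:J\to\mathbb R$ be its inverse. Then $V(x)=0$ and $V'(x)=4/(\pi rR(x))$.

For $M,k>0$, define on $J$
$$h=V'e^{-MV^2},\qquad\delta_k=h\sin(kV),$$
and extend both by $0$. On $\mathbb R$, all derivatives of $\Phi$ are bounded, and $\Phi'(v)\ge ce^{-\pi|v|/2}$. Hence each derivative of $V$ is $O(e^{C|V|})$, and $h$ and $\delta_k$ are smooth with compact support. Also $\int\delta_k=\int e^{-Mv^2}\sin(kv)\,dv=0$.

*Its size.* Fix an integer $j\ge b$. Uniformly on $J$,
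$$\delta_k^{(j)}=k^jhV'^j\sin(kV+j\pi/2)+O(k^{j-1}).$$
By the Riemann–Lebesgue lemma, as $k\to\infty$,
$$\|\delta_k\|_A^2\to\tfrac12\int_Ah^2,\qquad\|\delta_k\|_0^2\to\pi\int h^2,\qquad k^{-2j}\|\delta_k\|_j^2\to\pi\int h^2V'^{2j}.$$
Hölder's inequality gives $\|\delta_k\|_b\le\|\delta_k\|_0^{1-b/j}\|\delta_k\|_j^{b/j}$.

Substitute $\theta=\Phi(v)$ and let $M\to\infty$. Laplace's method gives $\int_Ah^2/\int h^2\to1$ and $\int h^2V'^{2j}/\int h^2\to V'(x)^{2j}$. We can therefore fix $M$ such that, for all large $k$,
$$\|\delta_k\|_A^2\ge\frac{1-\varepsilon}2\int h^2,\qquad\|\delta_k\|_b^2\le D_k^2:=(1+\varepsilon)\,\pi\,(kV'(x))^{2b}\int h^2.$$

Put $a_k=(1-\varepsilon)\sqrt L/D_k$ and $f_\pm=f_0\pm a_k\delta_k$. Then $\|f_\pm\|_b\le\sqrt L$. Since $a_k\to0$ and $|\delta_k|\le h$, the functions $f_\pm$ are densities for large $k$. Moreover
$$\|a_k\delta_k\|_A^2\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}\,\frac L{2\pi}\,(kV'(x))^{-2b}.\tag{12}$$

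*Its detectability.* We have
$$\ell(\delta_k)=\frac1{2i}\int_{\mathbb R}e^{-Mv^2}(e^{ikv}-e^{-ikv})\,\ell_{\Phi(v)}\,dv .$$
For each path, $v\mapsto\ell_{\Phi(v)}$ is bounded and holomorphic in the strip. Move the two terms to the lines $\operatorname{Im}v=r$ and $\operatorname{Im}v=-r$, respectively. Minkowski's inequality and Lemma 3.1 give
$$\|\ell(\delta_k)\|_*\le Ce^{-rk}.$$

For one path, the $\chi^2$-divergence of the law under $f_\pm$ from the law under $f_0$ is $a_k^2\|\ell(\delta_k)\|_*^2$. With $k=\log N/(2r^2)$, this is $O(N^{-1/r})=o(1/N)$. Hence the total variation distance $d_N$ between the laws of the whole sample under $f_+$ and $f_-$ tends to $0$.

*Conclusion.* For every $g$, $\|g-f_+\|_A^2+\|g-f_-\|_A^2\ge2\|a_k\delta_k\|_A^2$. Integrating against the minimum of the two laws gives
$$\mathcal R_N(T_N)\ge(1-d_N)\|a_k\delta_k\|_A^2.$$
Now $kV'(x)=2\log N/(\pi r^3R(x))$. Use (12), and then let $\varepsilon\to0$, $r\to1$ and $x\to x_+$. This proves the first assertion.

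If $T_N=o(\log N)$, replace $F_x(\xi)$ by $x+R_0\xi$, where $R_0>0$ is arbitrary. The second part of Lemma 3.1 gives $\|\ell(\delta_k)\|_*\le N^{o(1)}e^{-rk}$, so $d_N\to0$ still holds. The lower bound then holds with $R_0$ in place of $R(x_+)$. Let $R_0\to\infty$. □

### 7.4 Proof of Lemma 4.1

Given $Y(s)=y$, the process $Y$ is the line $t\mapsto ty/s$ plus a rescaled standard Brownian bridge. The event $\{\tau>s\}$ is open jointly in $s$, $y$ and this bridge. For fixed $s$, it is convex in the last two. By Fatou's lemma, $p_s(y)$ is lower semicontinuous in $(s,y)$. By Theorem 8.2, it is log-concave in $y$.

If $y<S(1+s)$, there is a continuous path $X<S$ with $X(0)=0$ and $X(s)+\int_0^sX=y$. Since the bridge has full support, $p_s(y)>0$. As $z<S$ and $S>0$, it follows that $q_{1+t}(tz+y)$ is bounded below when $y\in[-1,0]$ and $t$ is bounded. It remains to treat large $t$.

Put
$$\Lambda_s(\theta)=\frac1s\log\int e^{\theta y}q_s(y)dy=\frac{\theta^2}2+\frac1s\log\mathbb P_\theta(\tau>s).$$
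These functions are convex and converge to $\Lambda$, so they converge locally uniformly.

Let $y_0<S(1+s)$. The concave function $\log p_s$ has a supporting line at $y_0$. Hence, for some real $\theta$ and all $y$,
$$q_s(y)\le q_s(y_0)\exp\Big(-\theta(y-y_0)-\frac{(y-y_0)^2}{2s}\Big).$$
Multiply by $e^{\theta y}$ and integrate. This gives
$$q_s(y_0)\ge(2\pi s)^{-1/2}\exp\Big(-s\sup_\theta\{\theta y_0/s-\Lambda_s(\theta)\}\Big).\tag{13}$$

Write $z=\Lambda'(\theta_0)$, and take $s=1+t$ and $y_0=tz+y$. Then $y_0/s\to z$ uniformly in $y\in[-1,0]$. By strict convexity, $\theta z-\Lambda(\theta)$ is strictly larger at $\theta_0$ than at $\theta_0\pm1$. For large $t$ the same holds for the concave function in (13), so its supremum is attained in $[\theta_0-1,\theta_0+1]$. This supremum therefore converges, uniformly in $y$, to $\theta_0z-\Lambda(\theta_0)=I(z)+z^2/2$. □

### 7.5 Proof of Proposition 4.1

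Let $Z_t$ be the integrand in (6). Then
$$\mathbb E_\theta|Z_t|^2=e^{t(\operatorname{Re}(\zeta-z)^2-z^2)}\int\frac{|\chi_\zeta(y)|^2\,e^{\theta(y+tz)-(1+t)\theta^2/2}}{q_{1+t}(y+tz)}\,dy.$$
The exponent in the numerator is at most
$$\frac{(y+tz)^2}{2(1+t)}\le\frac{y^2+tz^2}2 .$$
Lemma 4.1 with $\eta=\gamma$, together with (5), gives $\mathbb E_\theta|Z_t|^2\le Ce^{-\gamma t}$, uniformly in $\theta$ and $\zeta$. Minkowski's inequality yields both moment bounds.

An integration by parts shows that $\int\chi_\zeta(y)e^{\theta y-\theta^2/2}dy=(\theta+\zeta-2z)\,\omega(\theta)$. Hence
$$\mathbb E_\theta Z_t=(\theta+\zeta-2z)\,\omega(\theta)\exp\Big(-\frac t2\big[(\theta-z)^2-(\zeta-z)^2\big]\Big).$$
The bracket equals $(\theta-\zeta)(\theta+\zeta-2z)$. Its real part is positive by (5), since $I(z)>0$. Integrating over $t\ge0$ gives $\mathbb E_\theta H_\zeta^\infty=\omega(\theta)/(\theta-\zeta)$. □

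### 7.6 Proof of Lemma 4.2

*A Green potential.* With $F=F_0$, the function $\Psi=(4/\pi)\operatorname{artanh}\circ F^{-1}$ maps $\Omega$ onto the strip $|\operatorname{Im}v|<1$. By (11), $\Psi'=4/(\pi R)$ on $\mathbb R$. In particular $\Psi'\ge4/(\pi R(x_+))$ on $A$.

The boundary of $\Omega$ in the Riemann sphere is a closed curve. By Theorem 8.3, $F$ extends continuously to the closed disc, and $F(\pm1)=\infty$. Consequently $\operatorname{Im}\Psi(\zeta)\to1$ when $\zeta\in\Omega^+$ tends to a finite point of $\partial U$.

Define $u=\operatorname{Im}\Psi$ on $\Omega^+$ and $u=1$ on $\overline U$. This function is continuous on the upper half-plane and harmonic off $\partial U$. On $\partial U$ it takes its maximal value $1$, so it is superharmonic. Its greatest harmonic minorant lies between $0$ and $u$. That minorant is bounded and tends to $0$ at each real point, so it vanishes. By Theorem 8.4, there is a measure $\mu$ on $\partial U$ such that
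$$u(\zeta)=\int G(\zeta,\xi)\,d\mu(\xi),\qquad G(\zeta,\xi)=\log\frac{|\zeta-\bar\xi|}{|\zeta-\xi|}=\frac12\log\Big(1+\frac{4\operatorname{Im}\zeta\operatorname{Im}\xi}{|\zeta-\xi|^2}\Big).$$

Put $P(x,\xi)=2\operatorname{Im}\xi/|x-\xi|^2$. As $y\downarrow0$, we have $G(x+iy,\xi)/y\to P(x,\xi)$. This quotient is at most $4P(x,\xi)$ when $y\le\operatorname{dist}(x,\partial U)/2$. Fatou's lemma shows that $P(x,\cdot)$ is $\mu$-integrable, and dominated convergence then gives
$$\Psi'(x)=\int P(x,\xi)\,d\mu(\xi).$$

*Discretisation.* Fix a small $\varepsilon'>0$. By Dini's theorem, the restriction $\mu_0$ of $\mu$ to a large compact set satisfies $\int P(x,\cdot)\,d\mu_0\ge(1-\varepsilon')\Psi'(x)$ on $A$.

Let $\mu_1$ be the translate of $\mu_0$ by $i\eta$, with $\eta>0$. Its support $E$ is a compact subset of $U'=U\cap\{\operatorname{Im}\zeta>\eta\}$. For $\zeta$ and $\xi$ in the upper half-plane,
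$$G(\zeta+i\eta,\xi+i\eta)\le G(\zeta,\xi)+2\eta/\operatorname{Im}\xi .$$
Since $u\le1$, for small $\eta$ we obtain
$$\int G(\zeta,\cdot)\,d\mu_1\le1+\varepsilon'\ \text{ on }U',\qquad\int P(x,\cdot)\,d\mu_1\ge(1-2\varepsilon')\Psi'(x)\ \text{ on }A.$$

Choose a cycle $\Gamma$ in $U'\setminus E$ with index $1$ about the points of $E$ and index $0$ about the points outside $U'$. The kernels $G$ and $P$ are continuous on $\Gamma\times E$ and $A\times E$, respectively. Approximate $\mu_1$ weakly by measures $\kappa_0^{-1}\sum_l\delta_{\zeta_l}$, with $\kappa_0>0$ and $\zeta_l\in E$. For a sufficiently good approximation,
$$-\log|B|=\sum_lG(\cdot,\zeta_l)\le(1+2\varepsilon')\kappa_0\ \text{ on }\Gamma,\qquad\beta'=\sum_lP(\cdot,\zeta_l)\ge(1-3\varepsilon')\kappa_0\Psi'\ \text{ on }A.$$
Take $\kappa=(1+2\varepsilon')\kappa_0$, with $\varepsilon'$ small enough. □

### 7.7 Proof of Theorem 4.1

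Write $\operatorname{av}_n$ for the average over $n_1\le n\le n_2$. Both $n_1$ and $n_2-n_1$ are of order $\nu_N$. Put $\bar f=\omega^{-1}\operatorname{av}_nK_n(\omega f)$.

*Step 1: stochastic error.* By Proposition 4.1, uniformly in $\zeta\in\Gamma$,
$$\mathbb E_f\Big|\widehat H_\zeta-\int\frac{\omega(\theta)f(\theta)}{\theta-\zeta}d\theta\Big|^2\le C(N^{-1}+e^{-\gamma T_N})\le Ce^{-\nu_N}.$$
Compare (7) and (8), and use $|B|\ge e^{-\kappa}$ on $\Gamma$. This gives
$$\mathbb E_f\|\widehat f-\bar f\|_A^2\le Ce^{2\kappa n_2-\nu_N}\le Ce^{-\varepsilon\nu_N}.\tag{14}$$

*Step 2: localisation.* Put $\beta_0=(1-\varepsilon)4\kappa/(\pi R(x_+))$. Choose a smooth compactly supported function $\rho$ with $0\le\rho\le1$, such that $\rho=1$ on $A$ and $\beta'\ge\beta_0$ on the support of $\rho$. For $x\in A$, let
$$a_x(\theta)=\frac{\omega(\theta)/\omega(x)-\rho(\theta)}{x-\theta},\qquad c_n(x,g)=\int a_x(\theta)g(\theta)e^{-in\beta(\theta)}d\theta.$$
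The numerator vanishes at $\theta=x$, so the $a_x$ form a bounded family of Schwartz functions. On $A$,
$$f-\bar f=\operatorname{av}_n(\mathrm{Id}-K_n)(\rho f)-\frac1\pi\operatorname{av}_n\operatorname{Im}\big[e^{in\beta(x)}c_n(x,f)\big].\tag{15}$$

We show that the last term is negligible. The range of $\beta$ is an interval of length $2\pi d$, and $1/\beta'$ is a rational function without real poles. For a Schwartz function $a$, the substitution $v=\beta(\theta)$ and Bessel's inequality give
$$\sum_n\Big|\int a\,g\,e^{-in\beta}\Big|^2\le2\pi d\int\frac{|ag|^2}{\beta'}\le C\|g\|^2 .$$
Fix an integer $j\ge b$. Integrating by parts $j$ times multiplies $c_n(x,g)$ by $(in)^j$. It replaces $a_xg$ by a combination of $g,g',\dots,g^{(j)}$ with Schwartz coefficients. Therefore
$$\sum_nn^{2j}|c_n(x,g)|^2\le C\|g\|_j^2 .$$
Apply the first bound to $f-f_{n_1}$ and the second to $f_{n_1}$:
$$\sum_{n\ge n_1}|c_n(x,f)|^2\le C\big(\|f-f_{n_1}\|^2+n_1^{-2j}\|f_{n_1}\|_j^2\big)\le Cn_1^{-2b}.$$
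By the Cauchy–Schwarz inequality, the last term of (15) is $O(\nu_N^{-b-1/2})$, uniformly in $x\in A$ and in $f$.

*Step 3: the main term.* Let $\Pi_\pm$ be the orthogonal projections of $\mathbb L^2(\mathbb R)$ onto the Hardy spaces $H^2_\pm$ of the upper and lower half-planes:
$$\Pi_\pm g(x)=\frac{g(x)}2\pm\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{g(\theta)}{\theta-x}d\theta .$$
Substitution gives
$$\mathrm{Id}-K_n=B^n\Pi_+B^{-n}+B^{-n}\Pi_-B^n.$$
The two terms are the orthogonal projections onto $B^nH^2_+\subset H^2_+$ and $B^{-n}H_-^2\subset H_-^2$. Their sum is thus an orthogonal projection. With $m=(1-\varepsilon)n_1\beta_0$, we get
$$\|(\mathrm{Id}-K_n)(\rho(f-f_m))\|\le\|f-f_m\|\le\sqrt{L/(2\pi)}\;m^{-b}.$$

It remains to treat $\rho f_m$. For $v\ge0$,
$$\int e^{-iv\theta}B(\theta)^{-n}\rho(\theta)f_m(\theta)\,d\theta=\frac1{2\pi}\int_{-m}^mf^*(u)\int\rho(\theta)e^{-i(n\beta(\theta)+(u+v)\theta)}d\theta\,du.$$
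On the support of $\rho$, the derivative of the phase is at least $\varepsilon n\beta_0+v$, and its higher derivatives are $O(n)$. Repeated integration by parts shows that the inner integral is $O((n+v)^{-j})$ for every $j$.

Since $|f^*|\le1$, Plancherel's formula shows that $\|\Pi_+(B^{-n}\rho f_m)\|$ decreases faster than any power of $n$, uniformly in $f$. The term $\Pi_-(B^n\rho f_m)$ is its complex conjugate.

Combining Steps 2 and 3,
$$\sup_{f\in\mathcal A_b(L)}\|f-\bar f\|_A\le(1+o(1))\sqrt{L/(2\pi)}\;m^{-b},\qquad m\sim(1-\varepsilon)^4\frac{2\nu_N}{\pi R(x_+)}.$$
Together with (14), this proves the theorem. □

### 7.8 Proof of Proposition 5.1

We use reduced units. By Schwarz's lemma, a holomorphic map from the unit disc into $\Omega$ that sends $0$ to $x$ has derivative at most $R(x)$ in modulus at $0$.

*Lower bound in (9).* Put $l=\sqrt{\lambda(x)}$ and $p=\lambda'(x)$. For $v=s+it$ with $|t|<1/2$, let
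$$\zeta=x+2lv+pv^2,\qquad\theta=x+2ls+p(s^2+t^2).$$
A direct computation and the convexity of $\lambda$ give
$$|\zeta-\theta|^2=4t^2\big(\lambda(x)+p(\theta-x)\big)\le4t^2\lambda(\theta)<\lambda(\theta).$$
So $\zeta\in\Omega$. Taking $v=(2/\pi)\operatorname{artanh}\xi$ gives a map from the disc into $\Omega$ with derivative $4l/\pi$ at $0$.

*Upper bound in (9).* Let $z=\Lambda'(x)$. If $\zeta=s+it$ satisfies $|\zeta-\theta|^2<\lambda(\theta)$, then
$$t^2<I(z)+\frac{(\theta-z)^2}2-(s-\theta)^2\le I(z)+(s-z)^2.$$
Thus $\operatorname{Re}(\zeta-z)^2>-I(z)$ on $\Omega$. It follows that
$$g(\zeta)=\frac{\zeta-z}{\sqrt{(\zeta-z)^2+2I(z)}}$$
is holomorphic on $\Omega$, with $|g|<1$. The Schwarz–Pick lemma applied to $g\circ F_x$, and Lemma 2.1(b), give
$$R(x)\le\frac{1-g(x)^2}{g'(x)}=\sqrt{(x-z)^2+2I(z)}=\sqrt{2\lambda(x)}.$$

*Proof of (10).* By (16), $\lambda(\theta)\ge\lambda(S)+(\theta-S)^2/2$ for $\theta\ge S$. Taking $\theta=2s-S$ shows that $w(s)\ge s-S$ for $s\ge S$. For $x>S$, the map
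$$\xi\mapsto S+(x-S)\sqrt{(1+\xi)/(1-\xi)}$$
therefore takes its values in $\Omega$. Hence $R(x)\ge x-S$.

Lemma 2.1(b) gives $\lambda'^2<2\lambda$, so $\sqrt{2\lambda}$ is $1$-Lipschitz. Also $\lambda(S)=1$, with positive eigenfunction $ye^{-y^2/2}$ in (16). By (9), $R(x)\le\sqrt2+x-S$ for $x\ge S$. □

## 8 Appendix 2: Classical results

The first result is the spectral description of the first passage time (Ricciardi and Sato 1988; Alili et al. 2005). It is written after the ground-state transformation, with $y=S-x$.

**Theorem 8.1** *In reduced units, the limit defining $\lambda(\theta)$ exists and is positive. It is the first Dirichlet eigenvalue of minus the generator of $X$ on $(-\infty,S)$, namely*
$$\lambda(\theta)=\min_{\psi\in H^1_0(0,\infty),\ \int\psi^2=1}\ \frac12\int_0^\infty\Big(\psi'(y)^2+\big((y+\theta-S)^2-1\big)\psi(y)^2\Big)dy.\tag{16}$$
*It is also the first positive zero of $\nu\mapsto D_\nu(\sqrt2(\theta-S))$.*

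**Theorem 8.2** (Borell 1974) *Let $\mathbb Q$ be a Gaussian measure on a separable Banach space $E$, and let $\mathcal C\subset\mathbb R\times E$ be open and convex. Then $y\mapsto\mathbb Q\{e:(y,e)\in\mathcal C\}$ is log-concave.*

**Theorem 8.3** (Carathéodory; see Pommerenke 1992, Chap. 2) *A conformal map of the unit disc onto a domain whose boundary in the Riemann sphere is a closed curve, not necessarily simple, extends continuously to the closed disc.*

**Theorem 8.4** (Riesz; see Armitage and Gardiner 2001, Chap. 4) *A nonnegative superharmonic function $u$ on the upper half-plane is the sum of its greatest harmonic minorant and of the Green potential of the measure $-\Delta u/(2\pi)$.*
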